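# Learning Arbitrary Gaussian Mixtures from Two-View Data: A Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a mixture of $k$ Gaussians in $\mathbb R^d$ from independent samples costs $d^{\Omega(k)}$ for statistical query algorithms, and it is hard for all algorithms under lattice assumptions. Multi-view methods, which observe several draws from the same hidden component, avoid this cost, but their guarantees require separated or linearly independent components. We show that two views suffice with no such condition. From pairs of draws, an arbitrary Gaussian mixture can be learned to total variation distance $\epsilon$ in time $\mathrm{poly}(d,b)\cdot(k/\epsilon)^{O(\log^6k)}$, where $b$ bounds the logarithm of the scale of the parameters. More generally, the algorithm returns a list that approximates every Gaussian component of non-negligible weight, even if the other components are arbitrary distributions. For this list problem, we prove that a quasi-polynomial cost is necessary. The results also cover mixed linear regression with two examples per task and task-dependent Gaussian covariates.

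## 1 Introduction

### 1.1 Gaussian Mixtures and Two-View Data

Gaussian mixtures are a basic model of heterogeneous data and a standard example of a gap between statistics and computation. About $kd^2/\epsilon^2$ samples determine a mixture of $k$ Gaussians in $\mathbb R^d$ to total variation distance $\epsilon$ (Ashtiani et al., 2020). The general algorithms, however, take time $(d/\epsilon)^{f(k)}$ with $f(k)\ge k$ (Moitra and Valiant, 2010; Belkin and Sinha, 2010).

There is strong evidence that this cost is unavoidable. Statistical query (SQ) algorithms need complexity $d^{\Omega(k)}$ once $d\ge\mathrm{poly}(k)$ (Diakonikolas et al., 2017). Lattice assumptions give lower bounds for all algorithms (Bruna et al., 2021). In particular, subexponential hardness of learning with errors (LWE) rules out polynomial time already for $k=\mathrm{polylog}(d)$ (Gupte et al., 2022).

These lower bounds concern data in which each hidden label produces one observation. Often it produces at least two:

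- In clustering with side information, some pairs of points are known to share an unnamed class (Shental et al., 2003).
- In contrastive learning, a positive pair is commonly modeled as two independent draws from one latent class.
- In meta-learning, each user supplies a few examples, and the users fall into a small number of types (Kong et al., 2020a).

We call two independent draws from the same hidden component *two views*.

### 1.2 Number of Views and Computational Cost

Additional views are known to help when the components are non-degenerate. With two views, canonical correlation analysis clusters mixtures whose means are separated and satisfy a rank condition (Chaudhuri et al., 2009). With three views, tensor methods recover components whose means or kernel embeddings are linearly independent, at a cost governed by a smallest singular value (Anandkumar et al., 2012; Song et al., 2014). For an arbitrary Gaussian mixture, that singular value can be zero or exponentially small.

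Another line of work drops parametric assumptions. Groups of $2k-1$ draws identify any $k$-component mixture (Vandermeulen and Scott, 2019), and Rabani et al. (2014) give an algorithm with groups of this size over discrete domains. Ritchie et al. (2020) prove consistency from grouped observations, including pairs, without a bound on the running time.

With one view, fast algorithms restrict the components. For identity covariances, Diakonikolas and Kane (2020) obtain quasi-polynomial time. They later obtain polynomial time when the means also lie in a ball of radius $O(\sqrt{\log k})$ (Diakonikolas and Kane, 2024). Anderson et al. (2024) cluster centered, well-separated mixtures in time $f(k)\,\mathrm{poly}(d)$ for equal weights.

To our knowledge, the following question has remained open. *Does a bounded number of views remove the $d^{\Omega(k)}$ barrier for all Gaussian mixtures, or is non-degeneracy the real reason that multi-view methods are fast?*

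### 1.3 A Second View Is Enough

We show that two views remove the barrier. The components may overlap, have unrelated covariances, and be exponentially ill-conditioned. Table 1 gives an informal comparison, and Section 5 contains the formal statements.

| Views | Condition on components | Cost | Reference |
|---|---|---|---|
| 1 | none | $(d/\epsilon)^{f(k)}$ | Moitra and Valiant (2010) |
| 1 | none | at least $d^{\Omega(k)}$ for SQ | Diakonikolas et al. (2017) |
| 1 | identity covariances | $\mathrm{poly}(d)(k/\epsilon)^{O(\log^2k)}$ | Diakonikolas and Kane (2020) |
| 2 | separation and rank condition | polynomial if well conditioned | Chaudhuri et al. (2009) |
| 3 | linear independence | polynomial if well conditioned | Anandkumar et al. (2012) |
| **2** | **none** | $\mathrm{poly}(d,b)(k/\epsilon)^{O(\log^6k)}$ | Theorem 3 |

*Table 1: Cost of learning a mixture of $k$ Gaussians in $\mathbb R^d$. Here $b$ bounds the logarithm of the scale of the parameters.*

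The exponent of $d$ in our bound is an absolute constant. For fixed $\epsilon$, the time is polynomial for all $k\le\exp((\log d)^{1/7})$. This includes the polylogarithmic range in which the single-view problem is hard under LWE.

The algorithm has three ingredients.

1. For any feature map, the cross-view second moment reveals a $k$-dimensional space that nearly contains the feature mean of a given component. This spectral step is standard (Chaudhuri et al., 2009; Rabani et al., 2014; Wang, 2021).
2. We apply it to Hermite tensors of order $O(\log k)$ centered at a current estimate. A random contraction of a basis vector of the resulting space then points toward the true parameters, with a probability that does not depend on $d$.
3. We add Gaussian noise to the data and remove it slowly. At each noise level, we prune the candidates by maximum likelihood on short random batches. This supplies warm starts and makes the dependence on the condition number polylogarithmic.

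Several of these devices have precedents. Tensors of logarithmic order appear in Diakonikolas and Kane (2020), rounding by random Gaussian contractions in Barak et al. (2015), and descent by random trial steps in Li and Liang (2018). Gatmiry et al. (2025) carry warm starts across noise levels for spherical mixtures.

The new difficulty with unknown covariances is that a moment tensor is not a tensor power of the parameters. It mixes the mean with the covariance and is symmetrized over all indices. Propositions 2 and 3 show that it keeps a weak correlation with such a power, and that this correlation is enough.

Section 2 sets up the model, and Section 3 describes the information in two views. Section 4 analyzes the local algorithm. Section 5 gives the main results and the lower bound. The proofs are in the Supplementary Material.

## 2 A Model for Two-View Mixtures

Let $k\ge2$, let $P_1,\dots,P_k$ be distributions on $\mathbb R^d$, and let $w$ be a probability vector. We observe independent copies of a pair $(X,X')$ generated by
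$$
Z\sim w,\qquad X,X'\mid Z\ \overset{\text{i.i.d.}}{\sim}\ P_Z. \tag{1}
$$
The label $Z$ is hidden. The algorithm is given $k$, a weight threshold $\alpha\in(0,1]$, and a number $b\ge1$. We call $P_i$ a *target* if it satisfies the following conditions.

**Assumption 1.**

(a) $P_i=N(\mu_i,\Sigma_i)$;

(b) $\|\mu_i\|\le2^b$ and $2^{-b}I\preceq\Sigma_i\preceq2^bI$;

(c) $w_i\ge\alpha$.

Condition (b) plays the role of a bound on bit length. Nothing is assumed about components that are not targets. Model (1) is preserved when we apply one affine map to both views, or add independent $N(0,\sigma^2I)$ noise to each view.

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The orthogonal projection onto a subspace $L$ is $\Pi_L$, and $\mathrm{Sym}$ averages a tensor over all permutations of its indices.

Time is measured in real arithmetic, with eigendecompositions, elementary functions and Gaussian sampling available at polynomial cost. Every time bound also bounds the number of pairs used. All unspecified constants are absolute. Throughout,
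$$
t=\lceil\log_2(2k)\rceil,\qquad \Lambda=12\,t^{3/2},\qquad \gamma=\frac1{500\,t^{5/4}}.
$$
In Sections 3 and 4 we fix one target $P=N(\mu,\Sigma)$.

## 3 What Two Views Reveal

### 3.1 The Span of the Components

Let $\Phi$ map $\mathbb R^d$ into a finite-dimensional Euclidean space, and let $0<\delta\le B$. Put $\bar\Phi=\Phi\,\mathbf 1\{\|\Phi\|\le2B^2/\delta\}$. From $N=\lceil4096\,\alpha^{-2}(B/\delta)^8\rceil$ fresh pairs, form
$$
\hat M=\frac1{2N}\sum_{j=1}^N\Big(\bar\Phi(X_j)\bar\Phi(X_j')^T+\bar\Phi(X_j')\bar\Phi(X_j)^T\Big).
$$
Let $\mathrm{Span}(\Phi)$ be the span of the top $k$ eigenvectors of $\hat M$. If the feature space has dimension at most $k$, take the whole space.

**Proposition 1.** *If $\mathbb E_P\|\Phi\|^2\le B^2$, then with probability at least $3/4$ the vector $\mathbb E_P\Phi$ is within distance $\delta$ of $\mathrm{Span}(\Phi)$.*

No eigenvalue gap is needed, and the other components matter only through their number. This is the only place where we use the second view.

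### 3.2 A Direction for the Error

Let $(\hat\mu,\hat\Sigma)$ be a current estimate, where $\hat\Sigma$ is any symmetric matrix. Its errors are $e=\mu-\hat\mu$ and $\Delta=\Sigma-\hat\Sigma$. Define the Hermite tensors
$$
h_n(x)=\nabla_z^n\exp\Big(\langle z,x-\hat\mu\rangle-\tfrac12z^T\hat\Sigma z\Big)\Big|_{z=0}.
$$
Under $P$, the generating function has mean $\exp(\langle z,e\rangle+z^T\Delta z/2)$. Hence
$$
H_n:=\mathbb E_Ph_n=\sum_{j\le n/2}\binom n{2j}(2j-1)!!\ \mathrm{Sym}\big(\Delta^{\otimes j}\otimes e^{\otimes(n-2j)}\big). \tag{2}
$$
We also regard $h_{2t}$ and $H_{2t}$ as symmetric tensors of order $t$ over the space of symmetric matrices.

**Proposition 2.** *Let $r>0$, $\|e\|\le r$ and $\|\Delta\|\le\Lambda r^2$.*

*(a) If $\|e\|\ge r/2$ and $\theta=e/\|e\|$, then for some $n\in\{t,t+1\}$,*
$$
|\langle H_n,\theta^{\otimes n}\rangle|\ge(2\gamma)^n\|H_n\|\qquad\text{and}\qquad\|H_n\|\ge(r/44)^n .
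$$

*(b) If $\|\Delta\|\ge\Lambda r^2/2$ and $\theta=\Delta/\|\Delta\|$, then*
$$
\langle H_{2t},\theta^{\otimes t}\rangle\ge(2\gamma)^t\|H_{2t}\|\qquad\text{and}\qquad\|H_{2t}\|\ge r^{2t}.
$$

We do not know $H_n$, only a $k$-dimensional space that nearly contains it. Replacing $H_n$ by the best vector in an orthonormal basis of that space loses a factor $\sqrt k$. Since $n\ge\log_2k$, this is a constant factor per index. The next result extracts a direction from what remains.

**Proposition 3.** *Let $T$ be a symmetric tensor of order $n$ over a Euclidean space, with $\|T\|=1$. Let $\theta$ be a unit vector with $|\langle T,\theta^{\otimes n}\rangle|\ge\gamma^n$. Let $g_1,\dots,g_{n-1}$ be independent standard Gaussian vectors, and put $v=T(g_1,\dots,g_{n-1},\cdot)$. Then*
$$
\mathbb P\Big(|\langle v,\theta\rangle|>\frac\gamma2\|v\|\Big)\ge\exp(-Cn/\gamma^2).
$$

For comparison, a uniformly random direction in $k$ dimensions reaches this correlation with probability about $\exp(-c\gamma^2k)$. The tensor replaces this exponential dependence on $k$ by a quasi-polynomial one.

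## 4 Local Refinement

We say that a Gaussian $Q$ is *$R$-close* to $P$ if, in coordinates where $Q=N(0,I)$, the parameters of $P$ satisfy
$$
\|\mu\|\le R,\qquad\|\Sigma-I\|\le R,\qquad\Sigma\succeq I/R.
$$

For a space $V$ of symmetric tensors, define a random direction $\mathrm{Dir}(V)$ as follows. Choose $T$ uniformly from an orthonormal basis of $V$, and form $v$ as in Proposition 3. Return $sv/\|v\|$, with $s$ uniform on $\{-1,0,1\}$. Return $0$ if $v=0$.

> **Algorithm 1: $\mathrm{Refine}(Q,R,\epsilon)$**
>
> Change coordinates so that $Q=N(0,I)$. Set $\hat\mu=0$, $\hat\Sigma=I$, $r=R$ and $\eta=\epsilon/(4R)$. Every call to $\mathrm{Span}$ uses the current $(\hat\mu,\hat\Sigma)$, with $B=dR^{C_0t}$ and $\delta=(\eta/R)^{C_0t}$ for a large constant $C_0$.
>
> While $\Lambda r>\eta$:
>
> 1. *Mean step.* Let $L=\mathrm{Span}(h_1)$. Choose $n\in\{t,t+1\}$ uniformly, and let $V=\mathrm{Span}(\Pi_L^{\otimes n}h_n)$. Add $(\gamma r/4)\,\mathrm{Dir}(V)$ to $\hat\mu$.
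> 2. *Covariance step.* Let $L$ be the sum of $\mathrm{Span}(h_2)$ and the space of symmetric matrices with range in $\mathrm{Span}(h_1)$. Let $V=\mathrm{Span}(\Pi_L^{\otimes t}h_{2t})$. Add $(\gamma\Lambda r^2/4)\,\mathrm{Dir}(V)$ to $\hat\Sigma$.
> 3. Replace $r$ by $(1-\gamma^2/16)^{1/4}r$.
>
> If $\hat\Sigma\succ0$, return $N(\hat\mu,\hat\Sigma)$ in the original coordinates. Otherwise return $Q$.

In both steps, $V$ is computed inside the space of symmetric tensors over $L$. Since $\dim L\le2k^2$, no array of size $d^t$ is formed.

**Theorem 1.** *Let $R\ge2k$ and $\epsilon\in(0,1]$. Algorithm 1 takes time $\mathrm{poly}(d/\alpha)(R/\epsilon)^{O(t)}$. There is a constant $C_1\ge1$ such that, if $Q$ is $R$-close to $P$, the output $Q'$ satisfies $\mathrm{KL}(P\|Q')\le\epsilon^2$ with probability at least $(\epsilon/R)^{C_1t^6}$.*

Theorem 1 does not use Assumption 1(b). It is not enough on its own, because an initial guess may be only $R$-close with $R$ exponential in $b$ and polynomial in $d$.

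## 5 Learning Arbitrary Mixtures

### 5.1 Removing the Warm Start

Set $\sigma_0^2=d\,4^b$ and $\sigma_j^2=(1-1/(2d))\sigma_{j-1}^2$. Stop at the first index $J-1$ with $\sigma_{J-1}^2\le2^{-b}/(2d)$, and put $\sigma_J=0$. Then $J=O(d(b+\log d))$.

With $C_1$ from Theorem 1 and $C_2$ from Lemma 2, define
$$
A=\lceil\log(8J)\rceil,\qquad m=\lceil2C_1(C_2+1)t^6\rceil,\qquad \ell=10+2\log\frac k\alpha+\frac{4\log A}m,\qquad R=2\exp(C_2\ell).
$$

> **Algorithm 2: Learning from Two Views**
>
> Start with $\mathcal S_0=\{N(0,\sigma_0^2I)\}$. For $j=1,\dots,J$, add independent $N(0,\sigma_j^2I)$ noise to every view drawn in stage $j$, and do the following.
>
> 1. Let $\epsilon_j=1$ if $j<J$, and $\epsilon_J=\epsilon$. For each $Q\in\mathcal S_{j-1}$, run $\mathrm{Refine}(Q,R,\epsilon_j)$ independently $\lceil A(R/\epsilon_j)^{C_1t^6}\rceil$ times. Collect the outputs in $\mathcal L_j$.
> 2. If $j<J$, draw $\lceil2A\alpha^{-m}\rceil$ batches, each consisting of the first views of $m$ fresh pairs. For each batch, put into $\mathcal S_j$ a member of $\mathcal L_j$ with the largest likelihood on that batch.
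>
> Return $\mathcal L_J$.

Without step 2, the list sizes would multiply over the $J$ stages. Pruning keeps them bounded, and the accuracy it loses is recovered by the next refinement.

**Theorem 2.** *Let $\epsilon\in(0,1]$. In model (1), let $\mathcal L$ be the union of the outputs of $\lceil\log(100k)\rceil$ independent runs of Algorithm 2. It is computed in time*
$$
\mathrm{poly}(d,b)\cdot\Big(\frac k{\alpha\epsilon}\Big)^{O(\log^6k)}.
$$
*With probability at least $0.99$, every target $P_i$ has some $Q\in\mathcal L$ with $\mathrm{KL}(P_i\|Q)\le\epsilon^2$, and hence $\mathrm{TV}(P_i,Q)\le\epsilon$.*

### 5.2 Density Estimation and Regression

Fitting weights over the list is a convex problem. This gives our main result.

**Theorem 3.** *Suppose all components in (1) satisfy Assumption 1(a) and (b), with arbitrary weights. For $\epsilon\in(0,1]$, there is an algorithm that runs in time $\mathrm{poly}(d,b)(k/\epsilon)^{O(\log^6k)}$ and returns an explicit Gaussian mixture $\hat q$ such that*
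$$
\mathrm{TV}\Big(\sum_iw_iP_i,\ \hat q\Big)\le\epsilon
$$
*with probability at least $0.9$.*

The mixture $\hat q$ may have more than $k$ components. The single-view lower bounds of Section 1.1 allow such outputs, and their hard instances have polynomially bounded $b$. Under subexponential LWE, Theorem 3 therefore separates the computational power of one view from that of two.

Theorem 2 also applies to mixed linear regression. Here a view is a labeled example $X=(U,Y)$, and a pair is a task with two examples.

**Corollary 1.** *Let $\epsilon\le1/4$. Suppose that under a target $P_i$, the covariate $U$ is Gaussian and $Y=f_i(U)+N(0,\tau_i^2)$, with $f_i$ affine and the noise independent of $U$. On the event in Theorem 2, the regression function $\hat f$ of some $Q\in\mathcal L$ satisfies*
$$
\mathbb E_{P_i}\big(\hat f(U)-f_i(U)\big)^2\le4\epsilon^2\tau_i^2 .
$$

The polynomial-time methods of Kong et al. (2020a) and Jain et al. (2024) need some tasks with about $\sqrt k$ examples when the weights are comparable. Kong et al. (2020b) reduce this to logarithmic size, at quasi-polynomial cost, for isotropic covariates. Those results allow non-Gaussian covariates and return short lists. Corollary 1 instead needs only two examples per task, allows each type its own ill-conditioned covariance, and assumes nothing about the other types.

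### 5.3 A Lower Bound

The bound in Theorem 2 cannot be made polynomial in $k$ and $1/\epsilon$, even with unlimited computation.

**Theorem 4.** *Let $k\ge55$, $q=\lfloor(\log k)/4\rfloor$, $d\ge q$ and $\epsilon\le10^{-4}$. Take $\alpha=1/k$ and $b=1$. Consider a procedure that sees $N$ pairs and returns at most $N$ Gaussians. Suppose that for every mixture of at most $k$ Gaussians with identity covariances, with probability at least $2/3$, every target is within total variation distance $\epsilon$ of a returned Gaussian. Then*
$$
N\ge\tfrac13(1/\epsilon)^{q/4}=(1/\epsilon)^{\Omega(\log k)}.
$$

For $\epsilon\le1/k$, Theorems 2 and 4 thus agree up to the power of $\log k$ in the exponent.

## 6 Conclusion

One additional draw from each hidden component makes arbitrary Gaussian mixtures learnable in time polynomial in the dimension and quasi-polynomial in the number of components. Separation and linear independence are not needed.

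We have not optimized the exponent $\log^6k$. Theorem 4 concerns the recovery of components, so a fully polynomial algorithm for the density alone remains possible. We also leave open whether a mixture with exactly $k$ components can be returned at the same cost.

---

# Supplementary Material

## S1 Proofs

We use two standard forms of Gaussian hypercontractivity (O'Donnell, 2014, Theorems 9.21 and 9.22, and Section 11.1). A polynomial $f$ of degree at most $n$ in independent standard Gaussians satisfies
$$
\|f\|_{L^4}\le3^{n/2}\|f\|_{L^2}\qquad\text{and}\qquad\|f\|_{L^2}\le\exp(n)\|f\|_{L^1}. \tag{S1}
$$
Symmetrization does not increase the norm, and $(2j-1)!!\le n^j$ for $2j\le n$. So (2) gives
$$
\|H_n\|\le\big(\|e\|+\sqrt{n\|\Delta\|}\big)^n. \tag{S2}
$$

### S1.1 Proof of Proposition 1

Write $U=2B^2/\delta$ and $\zeta=\alpha\delta^2/8$. Truncation moves the mean of the target by at most $\mathbb E_P\|\Phi\|^2/U\le\delta/2$.

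Let $\phi_i=\mathbb E_{P_i}\bar\Phi$. By (1),
$$
M:=\mathbb E\hat M=\sum_{i=1}^kw_i\phi_i\phi_i^T
$$
is positive semidefinite with rank at most $k$. Also $\mathbb E\|\hat M-M\|^2\le U^4/N\le\zeta^2/4$. Thus $\|\hat M-M\|_{\rm op}\le\zeta$ with probability at least $3/4$.

On this event, Weyl's inequality bounds the $(k+1)$th eigenvalue of $\hat M$ by $\zeta$. Every unit vector $u$ orthogonal to $\mathrm{Span}(\Phi)$ therefore satisfies
$$
\alpha\langle u,\mathbb E_P\bar\Phi\rangle^2\le u^TMu\le2\zeta=\alpha\delta^2/4 .
$$
So $\mathbb E_P\bar\Phi$ is within $\delta/2$ of $\mathrm{Span}(\Phi)$. Adding the truncation error completes the proof. ∎

### S1.2 Proof of Proposition 2

**Step 1: the mean.** Let $a=\|e\|$, $\beta=\theta^T\Delta\theta$ and $c_n=\langle H_n,\theta^{\otimes n}\rangle$. The $c_n$ are the derivatives at zero of $s\mapsto\exp(as+\beta s^2/2)$, so
$$
c_0=1,\qquad c_1=a,\qquad c_{n+1}=ac_n+n\beta c_{n-1}.
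$$
Put $M_n=\max(|c_n|/a^n,\ |c_{n+1}|/a^{n+1})$.

If $|\beta|\le a^2/(4t)$, induction gives $c_{n+1}\ge(a/2)c_n>0$ for $n\le t$. Hence $M_t\ge2^{-t}$.

If $|\beta|>a^2/(4t)$, solving the recurrence for $c_{n-1}$ gives $M_{n-1}\le(8t/n)M_n$ for $1\le n\le t$. Hence
$$
1=M_0\le\frac{(8t)^t}{t!}M_t\le22^tM_t.
$$

In both cases, some $n\in\{t,t+1\}$ has $\|H_n\|\ge|c_n|\ge(a/22)^n\ge(r/44)^n$. Since $n\le2t$ and $\|\Delta\|\le4\Lambda a^2$, (S2) gives $\|H_n\|\le(11t^{5/4}a)^n$. Therefore
$$
|c_n|/\|H_n\|\ge(242\,t^{5/4})^{-n}\ge(2\gamma)^n.
$$

**Step 2: symmetrized powers of $\Delta$.** Let $s_j=\|\mathrm{Sym}(\Delta^{\otimes j})\|$, with $s_0=1$, and let $\xi\sim N(0,I)$. Then
$$
(2j-1)!!\,s_j^2=\mathbb E(\xi^T\Delta^2\xi)^j. \tag{S3}
$$
To see this, expand both sides over perfect matchings of $2j$ indices, using Wick's formula on the right. The union of a matching with the fixed matching $\{1,2\},\{3,4\},\dots$ is a collection of cycles. On both sides, a cycle of length $2l$ contributes the factor $\mathrm{Tr}(\Delta^{2l})$.

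A nonnegative random variable $W$ satisfies $\mathbb EW^{j+1}\ge\mathbb EW^j\,\mathbb EW$. With $W=\xi^T\Delta^2\xi$, whose mean is $\|\Delta\|^2$, (S3) gives
$$
s_{j+1}\ge\frac{\|\Delta\|}{\sqrt{2t}}\,s_j\quad(0\le j<t),\qquad(2t-1)!!\,s_t^2\ge\|\Delta\|^{2t}. \tag{S4}
$$

**Step 3: the covariance.** Let $G=(2t-1)!!\,\mathrm{Sym}(\Delta^{\otimes t})$, the term of $H_{2t}$ that does not involve $e$. We have
$$
\binom{2t}{2j}\frac{(2t-2j-1)!!}{(2t-1)!!}=\frac{2^j\,t!}{(t-j)!\,(2j)!}\le\frac{(2t)^j}{(2j)!}.
$$
The hypotheses imply $\|\Delta\|\ge6t^{3/2}\|e\|^2$. Then (2) and (S4) yield
$$
\frac{\|H_{2t}-G\|}{\|G\|}\le\sum_{j\ge1}\frac1{(2j)!}\Big(\frac{(2t)^{3/2}\|e\|^2}{\|\Delta\|}\Big)^j\le\cosh(2^{-1/2})-1<\frac12 .
$$
Since $H_{2t}$ is symmetric,
$$
\langle H_{2t},\theta^{\otimes t}\rangle=\frac{\langle H_{2t},G\rangle}{(2t-1)!!\,\|\Delta\|^t}\ge\frac{\|G\|\,s_t}{2\|\Delta\|^t}.
$$
By $\|G\|\ge\frac23\|H_{2t}\|$ and the first part of (S4), the right side is at least $\frac13(2t)^{-t/2}\|H_{2t}\|\ge(2\gamma)^t\|H_{2t}\|$. By the second part of (S4), it is also at least $\|\Delta\|^t/2\ge r^{2t}$, which bounds $\|H_{2t}\|$ from below. ∎

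### S1.3 Proof of Proposition 3

**Step 1: a shifted measure.** Let $s^2=2/\gamma^2$ and $W=I+s^2\theta\theta^T$. Define
$$
a_j=\big\langle T,(W^{\otimes j}\otimes I^{\otimes(n-j)})T\big\rangle,\qquad0\le j\le n.
$$
Then $a_0=1$ and $a_n\ge s^{2n}\langle T,\theta^{\otimes n}\rangle^2\ge2^n$. So some $j<n$ has $a_{j+1}\ge2a_j$.

Let $\mathbb Q$ be the law obtained by shifting each of $g_1,\dots,g_j$ by $s\theta$. Each shifted vector has second moment $W$. By independence and the symmetry of $T$,
$$
\mathbb E_{\mathbb Q}\|v\|^2=a_j,\qquad\mathbb E_{\mathbb Q}\,v^TWv=a_{j+1}.
$$
Subtracting gives $\mathbb E_{\mathbb Q}\langle v,\theta\rangle^2\ge a_j/s^2=\gamma^2a_j/2$.

**Step 2: probability under the shift.** Let $\mathcal E$ be the event in the proposition. Each coordinate of $v$ is a polynomial of degree less than $n$ in standard Gaussians. By (S1) and Minkowski's inequality, $(\mathbb E_{\mathbb Q}\|v\|^4)^{1/2}\le3^na_j$. Therefore
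$$
\frac{\gamma^2a_j}4\le\mathbb E_{\mathbb Q}\Big[\langle v,\theta\rangle^2-\frac{\gamma^2}4\|v\|^2\Big]\le\mathbb E_{\mathbb Q}\big[\|v\|^2\mathbf 1_{\mathcal E}\big]\le3^na_j\,\mathbb Q(\mathcal E)^{1/2}.
$$
Thus $\mathbb Q(\mathcal E)\ge\gamma^49^{-n}/16$.

**Step 3: removing the shift.** By the Cauchy–Schwarz inequality,
$$
\mathbb Q(\mathcal E)^2\le\mathbb P(\mathcal E)\,\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2=\mathbb P(\mathcal E)\exp(js^2).
$$
Hence $\mathbb P(\mathcal E)\ge\gamma^8\,81^{-n}\exp(-2n/\gamma^2)/256\ge\exp(-Cn/\gamma^2)$. ∎

### S1.4 Proof of Theorem 1

Since $R\ge2k\ge2t$, the quantities $k$, $t$, $\Lambda$ and $1/\gamma$ are all $R^{O(1)}$. The loop has $O(\gamma^{-2}\log(R/\epsilon))$ iterations. We bound from below the probability that
$$
\|e\|\le r,\qquad\|\Delta\|\le\Lambda r^2 \tag{S5}
$$
holds throughout. It holds initially.

**Step 1: running time.** The tensor $h_n(x)$ is a sum over partial matchings of its indices. Each matched pair carries $-\hat\Sigma$, and each unmatched index carries $x-\hat\mu$. For $n\le2t$ there are at most $(2t)^{2t}$ terms.

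Contract one term with a tensor product of vectors or of matrices. The result is a product of inner products, bilinear forms and traces of matrix products, which takes time $\mathrm{poly}(d,t)$ to evaluate.

The projected features have at most $(2k^2)^{t+1}=R^{O(t)}$ coordinates, and $h_1,h_2$ have at most $d^2$. Each call to $\mathrm{Span}$ uses $\mathrm{poly}(d/\alpha)(R/\epsilon)^{O(t)}$ pairs. This gives the stated time.

**Step 2: the subspaces.** Consider a mean or covariance step. Condition on the past, and suppose (S5) holds. We use the following notation.

- In a mean step, $(y,\rho,H)=(e,r,H_n)$.
- In a covariance step, $(y,\rho,H)=(\Delta,\Lambda r^2,H_{2t})$ and $n=t$.

We have $r\le R$ and $\|\Sigma\|_{\rm op}\le R+1$. By Lemma 1, each coordinate of each feature, in an orthonormal basis, has $L^2(P)$ norm $R^{O(t)}$. So for large $C_0$, Proposition 1 applies to every call. A step makes at most three calls, and all succeed with probability at least $(3/4)^3$.

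Recall that $H_1=e$ and $H_2=\Delta+ee^T$. When the calls succeed,
$$
\|y-\Pi_Ly\|\le\delta+2\|e\|\delta\le3R\delta,\qquad\|\phi-\Pi_V\phi\|\le\delta,\quad\text{where }\phi=\Pi_L^{\otimes n}H. \tag{S6}
$$

**Step 3: one update.** We claim that with probability at least $\exp(-O(t/\gamma^2))$, the updated error has norm at most $\rho(1-\gamma^2/16)^{1/2}$.

If $\|y\|\le\rho/2$, it suffices that $s=0$ in $\mathrm{Dir}(V)$, which has probability $1/3$.

Otherwise put $\theta=y/\|y\|$. With probability at least $1/2$, the order $n$ is one for which Proposition 2 holds. We have $\langle\phi,\theta^{\otimes n}\rangle=\langle H,(\Pi_L\theta)^{\otimes n}\rangle$ and $\|(\Pi_L\theta)^{\otimes n}-\theta^{\otimes n}\|\le n\|\Pi_L\theta-\theta\|$. So (S6) gives
$$
|\langle\Pi_V\phi,\theta^{\otimes n}\rangle|\ge\Big((2\gamma)^n-\frac{3nR\delta}{\|y\|}\Big)\|H\|-\delta\ge\frac12(2\gamma)^n\|H\|.
$$
The last inequality holds for large $C_0$. Indeed, $r>\eta/\Lambda$ inside the loop, so $\|y\|\ge(\eta/R)^{O(1)}$, and Proposition 2 gives $\|H\|\ge(\eta/R)^{O(t)}$.

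Since $\|\Pi_V\phi\|\le\|H\|$, we obtain $\|\Pi_V\theta^{\otimes n}\|\ge(2\gamma)^n/2$. Some member $T$ of the orthonormal basis of $V$ therefore satisfies
$$
|\langle T,\theta^{\otimes n}\rangle|\ge\frac{(2\gamma)^n}{2\sqrt k}\ge\gamma^n,
$$
because $2^n\ge2k$. It is chosen with probability at least $1/k$.

Apply Proposition 3 in the ambient space of $y$. With further probability at least $\frac13\exp(-Cn/\gamma^2)$, the direction $u=\mathrm{Dir}(V)$ is a unit vector with $\langle u,y\rangle\ge\gamma\|y\|/2\ge\gamma\rho/4$. In that case,
$$
\Big\|y-\frac{\gamma\rho}4u\Big\|^2\le\rho^2-\frac{\gamma^2\rho^2}{16}.
$$
This proves the claim.

**Step 4: all iterations.** If both updates of an iteration succeed, (S5) holds after the mean step with the old $r$, and after the iteration with the new $r$. All updates succeed with probability at least
$$
\exp\big(-O(t\gamma^{-4}\log(R/\epsilon))\big)\ge(\epsilon/R)^{C_1t^6}.
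$$
At termination we then have $\|e\|\le\eta$ and $\|\Delta\|\le\eta$.

Put $E=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, so that $\|E\|\le R\eta=\epsilon/4$. In particular, $\hat\Sigma\succeq\frac34\Sigma\succ0$. If $x_1,\dots,x_d$ are the eigenvalues of $E$, then
$$
\mathrm{KL}(P\|Q')=\frac12\sum_j\Big(\frac{x_j}{1-x_j}+\log(1-x_j)\Big)+\frac12e^T\hat\Sigma^{-1}e\le\|E\|^2+R\eta^2\le\epsilon^2. \qquad∎
$$

### S1.5 Proof of Theorem 2

Fix a target $N(\mu,\Sigma)$. Write $P^{(j)}=N(\mu,\Sigma+\sigma_j^2I)$, which is a component of weight at least $\alpha$ in the data of stage $j$. We show by induction that, outside a small failure probability, $\mathcal S_j$ contains a Gaussian that is $(R/2)$-close to $P^{(j)}$. This holds for $j=0$, since $N(0,\sigma_0^2I)$ is $1$-close to $P^{(0)}$.

**Step 1: lowering the noise.** Let $Q$ be $(R/2)$-close to $P^{(j-1)}$. Let $S$ and $S'$ be the covariances of $P^{(j-1)}$ and $P^{(j)}$ in coordinates where $Q=N(0,I)$. The choice of noise levels gives
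$$
\Big(1-\frac1{2d}\Big)S\preceq S'\preceq S,
$$
including for $j=J$. Hence $S'\succeq I/R$ and $\|S-S'\|\le\|S\|_{\rm op}/(2\sqrt d)\le R/2$. So $Q$ is $R$-close to $P^{(j)}$.

**Step 2: refinement.** The definition of $\ell$ gives $R\ge2k$. By Theorem 1, except with probability $\exp(-A)$, the list $\mathcal L_j$ contains some $Q^*$ with $\mathrm{KL}(P^{(j)}\|Q^*)\le\epsilon_j^2$.

**Step 3: pruning.** For $j<J$ we have $|\mathcal L_j|\le6A^2\alpha^{-m}R^{C_1t^6}$. Since $\log R\le(C_2+1)\ell$ and $m\ge4$, the definitions of $m$ and $\ell$ give
$$
\log(4|\mathcal L_j|)\le\log24+2\log A+m\log\frac1\alpha+\frac{m\ell}2\le m(\ell-4).
$$

Each batch comes entirely from $P^{(j)}$ with probability at least $\alpha^m$. Given this, Lemma 3 shows that the selected Gaussian has Bhattacharyya distance at most $\ell$ from $P^{(j)}$ with probability at least $1/2$. By Lemma 2, it is then $(R/2)$-close to $P^{(j)}$. The probability that no batch has this outcome is at most $\exp(-A)$.

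**Step 4: conclusion.** One run fails for the fixed target with probability at most $2J\exp(-A)\le1/4$. The algorithm does not depend on which target was fixed. Repetition and a union bound over at most $k$ targets give success probability at least $0.99$.

Finally,
$$
\alpha^{-m}R^{O(t^6)}=\exp(O(m\ell))=(k/\alpha)^{O(t^6)}A^{O(1)}.
$$
Together with the bound on $J$ and Theorem 1, this gives the running time. ∎

### S1.6 Proof of Theorem 3

We use the robustness of maximum likelihood over a convex model, following Baraud and Birgé (2018).

**Step 1: a convex model.** Let $p$ be the density of the mixture, and let $\kappa=\epsilon^2/16$. Apply Theorem 2 with $\alpha=\kappa/k$ and accuracy $\kappa$. Condition on its success, and call the resulting densities $q_1,\dots,q_N$.

Let $\mathcal C$ be the set of their mixtures with all weights at least $\kappa/N$. Replace each target by its approximation, and move the remaining weight, which is at most $\kappa$, to $q_1$. Then mix in the uniform mixture with weight $\kappa$. This produces $q^*\in\mathcal C$ with $\mathrm{TV}(p,q^*)\le3\kappa$.

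**Step 2: fitting.** Let $\hat{\mathbb E}$ be the average over $\lceil CN/\kappa^2\rceil$ fresh draws from $p$. Find $\hat q\in\mathcal C$ that maximizes $\hat{\mathbb E}\log q$ to within $\kappa^4/(8N^2)$. The objective is concave in the weights, and its first two derivatives are bounded by $\mathrm{poly}(N/\kappa)$. Projected gradient ascent therefore takes time $\mathrm{poly}(d,N,1/\kappa)$.

We claim that $\hat{\mathbb E}(q^*/\hat q)\le1+\kappa$. Suppose not, and move a fraction $s=\kappa^3/(2N^2)$ of the way toward $q^*$. Since $q^*/\hat q\le N/\kappa$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the objective increases by at least
$$
s\kappa-s^2N^2/\kappa^2=\kappa^4/(4N^2).
$$
This contradicts the choice of $\hat q$.

**Step 3: accuracy.** For $q\in\mathcal C$, let $f_q=(q^*-q)/(q^*+q)$, which takes values in $[-1,1]$. The inequality $(u-1)/(u+1)\le(u-1)/2$ for $u\ge0$ gives $\hat{\mathbb E}f_{\hat q}\le\kappa/2$.

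Each $f_q$ is a fixed monotone function of $q/q^*$, which lies in a linear space of dimension at most $N$. So the class has pseudo-dimension at most $N$. By uniform convergence, $\sup_q|\hat{\mathbb E}f_q-\mathbb E_pf_q|\le\kappa$ with probability at least $0.99$.

On this event, the Cauchy–Schwarz inequality gives
$$
\mathrm{TV}(q^*,\hat q)^2\le\int\frac{(q^*-\hat q)^2}{2(q^*+\hat q)}=\mathbb E_{q^*}f_{\hat q}\le\mathbb E_pf_{\hat q}+6\kappa\le8\kappa .
$$
Hence $\mathrm{TV}(p,\hat q)\le3\kappa+\sqrt{8\kappa}\le\epsilon$. ∎

### S1.7 Proof of Corollary 1

Take $Q\in\mathcal L$ with $\mathrm{KL}(P_i\|Q)\le\epsilon^2$. Write its conditional law of $Y$ given $U$ as $N(\hat f(U),\hat\tau^2)$, and let $x=\tau_i^2/\hat\tau^2$. The chain rule gives
$$
\epsilon^2\ge\frac{x-1-\log x}2+\frac{\mathbb E_{P_i}(\hat f(U)-f_i(U))^2}{2\hat\tau^2}.
$$
Both terms are nonnegative. Since $\epsilon^2\le1/16$, the first term forces $x\ge1/2$. The second then gives the claim. ∎

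### S1.8 Proof of Theorem 4

The proof matches moments in logarithmic dimension, as in Regev and Vijayaraghavan (2017). We may take $d=q$, since further coordinates can be filled with independent standard Gaussians.

**Step 1: hypothesis construction.** Let $\xi\sim N(0,I_q)$, and fix $a$ in the unit ball. The polynomials of degree at most $2q$ form a space of dimension $\binom{3q}q\le8^q$.

By Cramér's inequality, each univariate orthonormal Hermite polynomial is bounded at $x$ by $1.09\exp(x^2/4)$. Expand a polynomial $f$ in this space in the product Hermite basis. The Cauchy–Schwarz inequality and (S1) give
$$
|f(a)|\le8^{q/2}\,1.09^q\exp(1/4)\exp(2q)\,\mathbb E|f(\xi)|\le30^q\,\mathbb E|f(\xi)| .
$$

Since $30^q<k$, the functional $f\mapsto\mathbb Ef(\xi)-f(a)/k$ is strictly positive on every nonzero nonnegative polynomial in the space. It therefore lies in the interior of the dual of the cone of nonnegative polynomials. That dual is the closure of the convex cone generated by point evaluations. A convex set and its closure have the same interior. By Carathéodory's theorem, the functional is thus a nonnegative combination of at most $8^q$ point evaluations.

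Consequently there is a probability measure $\nu_a$ with at most $8^q+1\le k$ atoms that puts mass at least $1/k$ on $a$ and has the moments of $N(0,I_q)$ up to degree $2q$.

Let $\mathbb P_a$ be the law of a pair whose component is $N(\sqrt\epsilon\,u,I)$ with $u\sim\nu_a$. Let $\mathbb P_*$ be the corresponding law with $u\sim N(0,I_q)$.

**Step 2: total variation.** Under both laws, $(X-X')/\sqrt2$ is standard Gaussian and independent of $(X+X')/\sqrt2$. The latter is $y=\sqrt{2\epsilon}\,u$ plus standard Gaussian noise.

Expand the density of $N(y,I)$ in $y$ to degree $2q-1$. The derivative of order $2q$ of the standard Gaussian density in a unit direction has $L^1$ norm at most $\sqrt{(2q)!}$. So the remainder has $L^1$ norm at most $\|y\|^{2q}/\sqrt{(2q)!}$.

The polynomial terms have the same expectation under both laws, and so does $\|y\|^{2q}$. Since $\mathbb E\|\xi\|^{2q}\le(3q)^q$,
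$$
\mathrm{TV}(\mathbb P_a,\mathbb P_*)\le\frac{(6\epsilon q)^q}{\sqrt{(2q)!}}\le(9\epsilon)^q .
$$

**Step 3: volume.** A fixed distribution is within total variation distance $\epsilon$ of $N(\sqrt\epsilon\,a,I)$ only for $a$ in a set of diameter at most $6\sqrt\epsilon$. Such a set covers at most a fraction $(6\sqrt\epsilon)^q$ of the unit ball.

Draw $a$ uniformly from the unit ball. Under $\mathbb P_a$, the Gaussian $N(\sqrt\epsilon\,a,I)$ is a target. Under $\mathbb P_*$, the returned list is independent of $a$. Therefore
$$
\frac23\le N(9\epsilon)^q+N(6\sqrt\epsilon)^q\le2N\epsilon^{q/4}. \qquad∎
$$

### S1.9 Lemmas

**Lemma 1.** *For $X\sim N(\mu,\Sigma)$ and any tensor $F$ of order $n$ over $\mathbb R^d$,*
$$
\big(\mathbb E\langle h_n(X),F\rangle^2\big)^{1/2}\le\Big(\|e\|+\sqrt{n\|\Delta\|}+\sqrt{n\|\Sigma\|_{\rm op}}\Big)^n\|F\|.
$$

*Proof.* Write $X=\mu+\Sigma^{1/2}\xi$. The generating function of $h_n(X)$ factors as
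$$
\exp\big(\langle z,e\rangle+\tfrac12z^T\Delta z\big)\cdot\exp\big(\langle\Sigma^{1/2}z,\xi\rangle-\tfrac12\|\Sigma^{1/2}z\|^2\big).
$$
Let $\mathrm{He}_j$ be the standard Hermite tensor of order $j$. Then
$$
h_n(X)=\sum_j\binom nj\mathrm{Sym}\big(H_{n-j}\otimes(\Sigma^{1/2})^{\otimes j}\mathrm{He}_j(\xi)\big).
$$
Hermite orthogonality gives $\mathbb E\langle\mathrm{He}_j(\xi),F'\rangle^2\le j!\,\|F'\|^2$ for every tensor $F'$. So the $j$th term, paired with $F$, has $L^2$ norm at most $\binom nj\|H_{n-j}\|(n\|\Sigma\|_{\rm op})^{j/2}\|F\|$. Apply (S2) and the binomial theorem. ∎

For distributions $P,Q$ with densities $p,q$, the Bhattacharyya distance is $D(P,Q)=-\log\int\sqrt{pq}$.

**Lemma 2.** *There is a constant $C_2\ge1$ with the following property. If $P,Q$ are nondegenerate Gaussians, $\ell\ge1$ and $D(P,Q)\le\ell$, then $Q$ is $\exp(C_2\ell)$-close to $P$.*

*Proof.* Take $Q=N(0,I)$ and $P=N(\mu,\Sigma)$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. Then
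$$
D(P,Q)=\frac14\mu^T(\Sigma+I)^{-1}\mu+\frac12\sum_j\log\cosh\Big(\frac{\log\lambda_j}2\Big).
$$
All terms are nonnegative, so $|\log\lambda_j|\le4\ell+2$ for every $j$. On this range,
$$
(\lambda-1)^2\le\exp(O(\ell))\log\cosh\big(\tfrac12\log\lambda\big).
$$
Summing over $j$ gives $\|\Sigma-I\|^2\le\exp(O(\ell))$. Finally, $\|\mu\|^2\le4\ell(1+\exp(4\ell+2))$. ∎

**Lemma 3.** *Let $\mathcal L$ be a finite set of distributions with positive densities. Suppose some $Q^*\in\mathcal L$ has $\mathrm{KL}(P\|Q^*)\le1$, and $\log(4|\mathcal L|)\le m(\ell-4)$. Given $m$ independent draws from $P$, any maximizer $\hat Q\in\mathcal L$ of the likelihood satisfies $D(P,\hat Q)\le\ell$ with probability at least $1/2$.*

*Proof.* We have
$$
\mathbb E_P(\log(p/q^*))_+\le\mathrm{KL}(P\|Q^*)+\mathbb E_P(q^*/p)\le2.
$$
By Markov's inequality, $\prod_{j\le m}(q^*/p)(X_j)\ge\exp(-8m)$ with probability at least $3/4$.

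If $D(P,Q)>\ell$, Markov's inequality applied to the square root of the likelihood ratio gives
$$
\mathbb P\Big(\prod_{j\le m}\frac qp(X_j)\ge\exp(-8m)\Big)\le\exp\big(4m-mD(P,Q)\big)\le\frac1{4|\mathcal L|}.
$$
A union bound shows that, with probability at least $1/2$, every such $Q$ has smaller likelihood than $Q^*$. ∎
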